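# Short Keys Hide Only Symmetries: The Limits of Memoryless and Distributed Distortion-Based Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** One secret bit can maximize an eavesdropper's average estimation error when the trajectory distribution of a system is point symmetric. We determine what short keys achieve without this symmetry, for stationary mixing Markov dynamics with a transition density and for lossless zero-delay decoding. We treat memoryless codes, when distinct states have distinct transition laws. We also treat non-communicating encoders with unlimited memory, when the density is positive and every node is observable from the others. In both cases there is an exact threshold $D^*$, the variance that remains once the orbit of the state under the symmetry group of the dynamics is known. Any distortion below $D^*$ is attained with a key of constant length, and any distortion above it requires a key linear in the horizon. For finite-state systems without symmetries, $k$ key bits cause only $O(k)$ total error over the whole horizon.

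## I. Introduction

Sensors in a cyber-physical system (CPS) report their states for long periods and can store little secret key. Agarwal, Karmoose, Diggavi, Fragouli and Tabuada [1], [2] proposed to spend this key on making the eavesdropper's estimate inaccurate. Their mirroring scheme sends either the trajectory or its reflection, as selected by one secret bit. If the trajectory distribution is point symmetric, the eavesdropper, Eve, estimates no better than she would without listening.

This leaves a basic question: is symmetry a convenience of that scheme, or is it the reason that short keys work? Consider a drone that moves at random on a square grid and encrypts each position separately for a receiver, Bob. In still air, reflection through the center is a perfect disguise. In a light wind, the reflected drone drifts upwind, and Eve eventually discards it. One would hope to repair this with a better encoding and a few more bits. After all, for a single uniformly distributed reading, five bits give about 97% of the maximum distortion [7].

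We show that no such repair exists. For almost every wind, every memoryless code with $k$ key bits leaves Eve a total squared error of $O(k)$, however long the flight.

A single encoder that sees the whole state can escape this conclusion by using memory. In a networked system, however, each sensor sees only its own part of the state. We show that memory is then of no help, provided that the transition density is positive and each node is observable from the others. The reason is that a node's decoy must explain the future reports of the other nodes, which do not know its history. This forces the decoy to be a function of the node's present state, and together these functions must form a symmetry of the dynamics.

Under the assumptions of Section II, our contributions for both classes of codes are the following.

- We find the exact average distortion $D^*$ achievable with a key that is sublinear in the horizon $T$. Below $D^*$, $O(1)$ bits suffice. Between $D^*$ and the maximum, $\Omega(T)$ bits are necessary, and $O(T)$ bits suffice if the source has finite redundancy.
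- For finite state spaces, we bound the gain over $D^*$ by $O(k/T)$. This order is exact for $3\log_2T\le k\le T$, unless $D^*$ is already the maximum.
- For nondegenerate additive Gaussian noise and a drift not confined to a hyperplane, all symmetries are affine isometries and $D^*$ has a closed form. In this case every sublinear key gives vanishing worst case distortion.

**Related Work.** Distortion as a measure of secrecy goes back to Yamamoto [4]. Schieler and Cuff [5] showed that a key of constant size is nearly optimal for block coding of i.i.d. sources, and studied its fragility under disclosure in [6]. Tsai et al. [7] obtained the fraction $1-2^{-k}$ for one uniform reading and also treated independent sources. State-secrecy codes [8] rely on packets that Eve misses. The closest works are [1] and [2]. They prove that point symmetry is sufficient, and [2] evaluates a given memoryless $k$-bit scheme. Their only general upper bound on the average distortion is the prior variance.

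Shannon [3] observed that a cipher leaks nothing about its key exactly when encrypting with one key and decrypting with another preserves the message law. Our converse may be viewed as a stable form of this observation: it allows $2^{o(T)}$ keys, leakage and randomization, and it eliminates encoder memory. Related rigidity phenomena for i.i.d. correlations appear in secure non-interactive simulation [9], [10]. Our compactness step follows Milgrom and Weber [11]. The achievability proofs adapt standard averaging [12] and resolvability [13] arguments. The main novelty is the converse.

## II. System Model

**Notation.** We write $[m]=\{1,\dots,m\}$, $X_{a:b}=(X_a,\dots,X_b)$, and $A'$ for the transpose of $A$. Superscripts index nodes, and $x^{-j}$ is $x$ with node $j$ removed. For probability laws, $\|\alpha-\beta\|=\sup_E|\alpha(E)-\beta(E)|$. Relative entropy $\mathrm{KL}$ and mutual information are in nats. All spaces are standard Borel and all maps are Borel.

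**System Dynamics.** The state $X_t=(X_t^1,\dots,X_t^N)$ lies in $\mathcal X=\prod_i\mathcal X^i\subseteq\mathbb R^n$. The closed loop $(X_t)_{t\in\mathbb Z}$ is a stationary Markov chain with kernel $P$, marginal $\pi$, mean $\mu$ and finite covariance $R$. Let $\pi^i$ be the law of $X_t^i$, and let $\nu=\bigotimes_i\pi^i$.

For $N\ge2$, let $Q_j(x)$ be the law of $X^{-j}_{1:m}$ given $X_0=x$, where $m$ is a fixed integer. For $N=1$, put $m=1$ and $Q_1(x)=P(x,\cdot)$. Unless stated otherwise, we assume the following.

- **(A1)** $P(x,dy)=p(x,y)\nu(dy)$, and $\|P^t(x,\cdot)-\pi\|\to0$ for $\pi$-almost every $x$.
- **(A2)** If $N\ge2$, then $p>0$ everywhere.
- **(A3)** For every $j$, the map $x\mapsto(x^{-j},Q_j(x))$ is one-to-one.

A main example is a plant under state feedback,
$$X_{t+1}=f(X_t)+w_t,\qquad w_t\sim\mathcal N(0,\Sigma)\text{ i.i.d.},\quad\Sigma\succ0.\tag{1}$$
Here $p>0$, and (A1) follows from Doob's theorem [14]: if $\pi$ is invariant and all $P(x,\cdot)$ are equivalent, then $\|P^t(x,\cdot)-\pi\|\to0$ for all $x$. For linear $f$, $N\ge2$ and $m=n$, (A3) says that the system remains observable when any one node's measurement is removed. This is 1-sparse observability [15]. For $N=1$, Theorem III.5 removes (A3).

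**Communication and Adversary Models.** Bob and all encoders share a uniform $k$-bit key $K$, independent of the state. Eve knows the system and the code and receives all transmissions $Z=Z_{1:T}$. The transmission alphabets are arbitrary.

**Encoding and Decoding Models.** The variables $W$ below are private randomness, independent of each other and of $(X,K)$. A *code* means one of the following.

- *Memoryless code* ($N=1$). Here $Z_t=\mathcal E_t(X_t,K,W_t)$, and $X_t$ is almost surely a function of $(K,Z_t)$. This includes the average distortion schemes of [1], [2].
- *Distributed code* ($N\ge2$). Node $i$ sends $Z_t^i=\mathcal E_t^i(X^i_{1:t},K,W^i)$, and $X_t$ is almost surely a function of $(K,Z_{1:t})$. The nodes do not hear each other.

**Distortion Metrics.** Following [1], let $D(t,Z)=\operatorname{tr}\operatorname{Cov}(X_t\mid Z)$ and
$$D_E=\frac1T\sum_{t=1}^T\mathbb E\,D(t,Z),\qquad D_W=\min_{t\in[T]}\operatorname*{ess\,inf}_Z D(t,Z).$$

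**Design Goal.** We study $D_{\rm opt}(T,k)$, the supremum of $D_E$ over all codes. It is at most $D_{\max}=\operatorname{tr}R$.

## III. The Optimal Average Distortion $D_E$

**Symmetries.** A *symmetry* is a sequence $g=(g_t)_{t\in\mathbb Z}$ of maps
$$g_t(x)=(g_t^1(x^1),\dots,g_t^N(x^N)),$$
with each $g_t^i$ one-to-one outside a $\pi^i$-null set, such that $(g_t(X_t))_t$ has the same law as $(X_t)_t$. Up to null sets, the symmetries form a group that is closed under time shifts.

A function $\varphi$ is *invariant* if $\varphi\circ g_t=\varphi$ holds $\pi$-a.e. for every symmetry $g$ and every $t$. Let $h$ be the orthogonal projection in $L^2(\pi)$ of the identity map onto the invariant functions, and define
$$D^*=\mathbb E\|X_0-h(X_0)\|^2.$$
For finite $\mathcal X$, $h(x)$ is the centroid of the orbit of $x$. We also define the redundancy $J=\mathbb E\log_2p(X_0,X_1)$.

**Theorem III.1.** (Proof in Appendices V-B and V-C) *Assume (A1)–(A3).*

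*(a) For all $T$ and $k$, $D_{\rm opt}(T,k)\ge(1-2^{-k})D^*$.*

*(b) For every $\eta>0$ there is $\lambda>0$, depending only on $\eta$ and the system, such that $D_{\rm opt}(T,k)\le D^*+\eta$ whenever $k\le\lambda T$.*

*(c) If $J<\lambda<\infty$, then $D_{\rm opt}(T,\lceil\lambda T\rceil)\to D_{\max}$ as $T\to\infty$.*

In particular,
$$D_{\rm opt}(T,k_T)\to D^*\qquad\text{whenever }k_T\to\infty\text{ and }k_T=o(T).$$
The scheme behind (a) applies a symmetry selected by the key. It uses neither memory nor private randomness.

**Eve's Attack.** Eve draws a key $\tilde K$ from the posterior law of $K$ given $Z$, using fresh randomness. She decodes with it and obtains a trajectory $\tilde X$. The next proposition says that this recovers every invariant of the state.

**Proposition III.2.** (Proof in Appendix V-B) *Assume (A1)–(A3). For every invariant $\varphi\in L^2(\pi)$ and every $\eta>0$ there is $\lambda>0$ such that every code with $k\le\lambda T$ satisfies*
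$$\frac1T\sum_{t=1}^T\mathbb E\|\varphi(X_t)-\varphi(\tilde X_t)\|^2\le\eta.$$

For finite state spaces we obtain the exact order of the gain over $D^*$.

**Theorem III.3.** (Proof in Appendix V-D) *Assume (A1)–(A3), with $\mathcal X$ finite. There is a constant $C$, depending only on the system, such that*
$$D_{\rm opt}(T,k)\le D^*+Ck/T\qquad\text{for all }T,k.$$
*If $D^*<D_{\max}$, there is also $c>0$ such that $D_{\rm opt}(T,k)\ge D^*+ck/T$ for all large $T$ and $3\log_2T\le k\le T$.*

Under Gaussian noise, the symmetries are rotations and reflections in the metric of the noise.

**Theorem III.4.** (Proof in Appendix V-E) *Let the system (1) satisfy (A3), and suppose that $f(X_0)$ is not almost surely contained in a hyperplane. Then every symmetry satisfies, almost everywhere,*
$$g_t(x)=\mu+O_t(x-\mu),\qquad O_t\Sigma O_t'=\Sigma,\qquad f\circ g_t=g_{t+1}\circ f,$$
*with $O_t$ block diagonal. Let $\Pi$ be the $\Sigma^{-1}$-orthogonal projection onto the subspace fixed by the matrices $O_t$ of all symmetries. Then*
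$$D^*=\operatorname{tr}\big((I-\Pi)R(I-\Pi)'\big).$$

For $\Sigma=\sigma^2I$, write $I-\Pi=S'S$ with $SS'=I$. Then $D^*=\operatorname{tr}(SRS')$. This is the expression derived for mirroring in [1, Corollary III.2]. For this $S$, it bounds the limiting distortion of all codes with a sublinear key.

For memoryless codes, we can drop (A3) by merging states that the dynamics cannot tell apart. Let $\theta(x)=(p(x,\cdot),p(\cdot,x))\in L^1(\pi)^2$.

**Theorem III.5.** (Proof in Appendix V-F) *Let $N=1$ and assume only (A1). Then Theorem III.1 holds with $h$ defined as the projection onto those functions of $\theta(x)$ that are invariant under the symmetries of the process $\theta(X_t)$.*

For an i.i.d. source, $\theta$ is constant and $D^*=D_{\max}$, in agreement with [7].

**Example 1.** A drone on an $8\times8$ grid moves east, west, north or south with positive probabilities $q_E,q_W,q_N,q_S$, whose sum is less than one. Otherwise, or when blocked by a wall, it stays in place. The rows of $P$ have distinct supports, so (A3) holds, and
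$$\pi(u,v)\propto(q_E/q_W)^u(q_N/q_S)^v.$$
Without wind both ratios equal one, and the central mirror gives $D^*=D_{\max}$. For almost every choice of probabilities, the 64 masses are distinct. Symmetries preserve $\pi$, so they are then trivial and $D^*=0$. By Theorem III.3, Eve's total error is at most $Ck$.

**Example 2.** Consider (1) with $N\ge2$ scalar nodes and one saturating actuator:
$$f(x)=Ax-\kappa\operatorname{sat}(x^1)e_1.$$
Here $\operatorname{sat}$ clips to $[-1,d]$ with $d>0$, the matrix $A$ is invertible with no zero entry, and $0<\kappa<1-\|A\|$. The map $f$ is a contraction with fixed point $0$. Theorem III.4 applies with $m=1$.

Each $O_t$ is a diagonal sign matrix. The second coordinate of $f\circ g_t=g_{t+1}\circ f$ gives $(O_t)_{jj}=(O_{t+1})_{22}$ for all $j$. Hence $O_t\equiv I$ or $O_t\equiv-I$. In the latter case $f(\mu)=\mu$, so $\mu=0$, $f$ is odd, and $d=1$.

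Thus one bit achieves $D_{\max}$ if the actuator limits are equal. If they differ at all, every distributed code with $o(T)$ key bits has $D_E\to0$.

The next observation uses the idea of homophonic coding [16] and honey encryption [17]. It shows that the obstacle in Example 2 is the separation of the encoders.

**Proposition III.6.** *For any stationary Markov chain with finite covariance, one encoder that sees $(X_{t-1},X_t)$, with a decoder that remembers $X_{t-1}$, can achieve $D_E\ge(1-2^{-k})D_{\max}$.*

*Proof.* Write $X_1=\psi_1(U_1)$ and $X_t=\psi(X_{t-1},U_t)$ with $U_t$ i.i.d. uniform on $[0,1)$. The encoder samples $U_t$ from its conditional law given the states, and sends $Z_t=U_t+v_t^{(K)}\bmod1$ for a public table $v$. Then $Z$ is independent of $K$, so Eve's estimate is the average of the $2^k$ decodings. For an i.i.d. uniform table these are independent copies of the chain. The expected distortion is therefore $(1-2^{-k})D_{\max}$, and some table does at least as well. ∎

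Independent nodes can each run this scheme, so some coupling assumption is needed in the distributed converse. We do not treat lossy or delayed decoding. The constants $\lambda$ and $C$ in the converses come from compactness and are not explicit.

## IV. The Worst Case Distortion $D_W$

Mirroring exposes the state whenever it passes near the mirror point. In [1, Theorem IV.4], this is overcome for certain expanding systems by a single encoder with memory. For the stationary systems of Theorem III.4, no memoryless or distributed code with a short key can overcome it, even when $D^*=D_{\max}$.

**Theorem IV.1.** *Under the assumptions of Theorem III.4, every sequence of codes with $k=o(T)$ has $D_W\to0$ as $T\to\infty$.*

*Proof.* Fix $\varepsilon>0$. Let $\varphi$ be the indicator of an ellipsoid $\{(x-\mu)'\Sigma^{-1}(x-\mu)\le\varepsilon_1\}$, with $\varepsilon_1>0$ so small that it lies within distance $\varepsilon$ of $\mu$. By Theorem III.4, $\varphi$ is invariant, and $q=\mathbb E\varphi(X_0)>0$. Proposition III.2 gives times $t=t(T)$ with $\Pr(\varphi(X_t)\ne\varphi(\tilde X_t))\to0$.

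Almost surely, $D_W\le\mathbb E[\|X_t-\mu\|^2\mid Z]$. Since $X_t$ and $\tilde X_t$ are conditionally i.i.d. given $Z$,
$$qD_W\le\mathbb E\big[\varphi(\tilde X_t)\|X_t-\mu\|^2\big]\le q\varepsilon^2+o(1).$$
The last step uses that $\|X_t-\mu\|^2$ has a fixed integrable law. Now let $\varepsilon\to0$. ∎

## V. Appendices

### A. Local Couplings

We embed each $\mathcal X^i$ in a compact metric space, so that every sequence of laws has a weakly convergent subsequence. A *$P$-chain* is a Markov chain with kernel $P$ and any initial law.

Let $(X,\tilde X)$ be a pair of paths on a finite time interval. A law $\alpha$ of this pair is *local* if
$$\alpha(dx,d\tilde x)=\rho(x)\,a(dx,d\tilde x),$$
where $a$ is a probability law under which:

1. the $X_t$ are i.i.d. with law $\nu$;
2. the pairs $(X^i,\tilde X^i)$, $i\in[N]$, are independent;
3. for each $t$, $X_{>t}$ is independent of $(X_{\le t},\tilde X_{\le t})$.

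In words, $X$ has density $\rho$, and each node passes its path through its own causal channel. Since $\rho$ depends only on $x$, conditional laws given $X$ and any further variables are the same under $\alpha$ and $a$.

The law is *memoryless* if, in addition, all the pairs $(X_t^i,\tilde X_t^i)$ are independent under $a$. This property passes to subintervals. **For $N=1$, "local" will always mean memoryless.** Either property is *two-way* if it also holds with $X$ and $\tilde X$ exchanged. For a bounded real function $\varphi$, write $\Delta_t=|\varphi(X_t)-\varphi(\tilde X_t)|$.

**Lemma V.1.** *(i) Let $\alpha_r=\rho_ra_r$ be local (memoryless), with $\rho_r\to\rho$ in $L^1$. Along a subsequence, $a_r\to a$ and $\alpha_r\to\rho a$ weakly, and $\rho a$ is local (memoryless).*

*(ii) If $\alpha_r\to\alpha$ weakly, and the laws of $X_t$ and of $\tilde X_t$ converge in total variation, then $\mathbb E_{\alpha_r}\Delta_t\to\mathbb E_\alpha\Delta_t$.*

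*Proof.* The conditions on $a_r$ prescribe one marginal and some independence relations, and these survive weak limits. For continuous $F$ and $\bar\rho$,
$$\Big|\int F\rho_r\,da_r-\int F\bar\rho\,da_r\Big|\le\|F\|_\infty\|\rho_r-\bar\rho\|_1,$$
and likewise for $(\rho,a)$. Taking $\bar\rho$ close to $\rho$ in $L^1$ proves (i). For (ii), approximate $\varphi$ by a continuous function in $L^1$ of the sum of the two limiting marginals. ∎

The next lemma is the step that removes memory. Work on the interval $[L]$, and fix a node $j$ and a time $t\le L-m$. Let $\mathcal H=(X_{\le t},\tilde X_{\le t})$, and let $\mathcal H^{-j}$ be the part of $\mathcal H$ that belongs to the other nodes. Put $V=X^{-j}_{t+1:t+m}$ if $N\ge2$, and $V=X_{t+1}$ if $N=1$. Define $\tilde V$ in the same way from $\tilde X$.

**Lemma V.2.** *(i) Under a local law for which $X$ is a $P$-chain, the law of $V$ given $\mathcal H$ is $Q_j(X_t)$. The law of $\tilde V$ given $\mathcal H$ depends only on $(X_t^j,\mathcal H^{-j})$.*

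*(ii) Let $\gamma$ be a two-way local law under which $X$ and $\tilde X$ are $P$-chains, with positive densities if $N\ge2$. Then for all $j$ and $t\le L-m$, each of $X_t^j$ and $\tilde X_t^j$ is almost surely a function of the other. In particular, $\gamma$ is two-way memoryless on $[L-m]$.*

*Proof.* (i) By condition 3, the law of $\tilde X_{\le t}$ given $X$ depends only on $X_{\le t}$. So $X_{>t}$ and $\tilde X_{\le t}$ are conditionally independent given $X_{\le t}$, which proves the first claim.

Under $a$, the triple $(\mathcal H^{-j},V,\tilde V)$ is independent of the collection formed by $\tilde X^j_{\le t}$ and all remaining coordinates of $X$. For $N\ge2$ this follows from condition 2 and from condition 3 at time $t+m$. For $N=1$ it follows from memorylessness. Hence the law of $\tilde V$ given $(X,\tilde X_{\le t})$ is a kernel $\Lambda(\cdot\mid V,\mathcal H^{-j})$, and
$$\operatorname{Law}(\tilde V\mid\mathcal H)=\int\Lambda(\cdot\mid v,\mathcal H^{-j})\,Q_j(X_t)(dv).\tag{2}$$

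(ii) By (i) with the roles exchanged, the left side of (2) is $Q_j(\tilde X_t)$. So $(\tilde X_t^{-j},Q_j(\tilde X_t))$ is a function of $(X_t^j,\mathcal H^{-j})$. An injective Borel map has a Borel inverse on its image, so (A3) gives
$$\tilde X_t^j=F(X_t^j,\mathcal H^{-j})\qquad\gamma\text{-a.s.}$$
If $N=1$, then $\mathcal H^{-j}$ is empty. If $N\ge2$, the identity also holds $a$-almost surely, because $\rho>0$. Under $a$, the pair $(X_t^j,\tilde X_t^j)$ is independent of $\mathcal H^{-j}$. By Fubini's theorem, we may therefore replace $\mathcal H^{-j}$ in the identity by a suitable constant. The reverse dependence follows by symmetry. ∎

**Lemma V.3.** *Let $\varphi$ be bounded and invariant, and let $\eta>0$. There is $\ell$ with the following property. If a law on $\{-\ell,\dots,\ell\}$ is two-way memoryless, and both paths are $P$-chains with initial laws within $1/\ell$ of $\pi$, then $\mathbb E\Delta_0<\eta$.*

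*Proof.* Suppose there is a counterexample for each $\ell$. On any fixed interval, both path laws converge in total variation to the stationary law. By Lemma V.1(i) and a diagonal argument, a subsequence converges weakly on every finite interval to a two-way memoryless law. These limits are consistent, so they define a coupling of two stationary chains indexed by $\mathbb Z$.

By Lemma V.2(ii), this coupling has $\tilde X_t^i=g_t^i(X_t^i)$, with each $g_t^i$ one-to-one outside a null set. Thus $g$ is a symmetry, and $\Delta_0=0$ almost surely. This contradicts Lemma V.1(ii). ∎

Call two laws $(\alpha,\beta)$ on $[L]$ an *$(x,\tilde x)$-pair* if the following hold. The law $\alpha$ is local, and under it $X$ is the $P$-chain started from $X_0=x$. The law $\beta$ is local with the roles exchanged, and under it $\tilde X$ is the $P$-chain started from $\tilde X_0=\tilde x$.

**Lemma V.4.** *Let $\varphi$ be bounded and invariant, and let $\eta>0$. There are integers $\tau\le L$, a number $\delta>0$ and a set $\mathcal C$ with $\pi(\mathcal C)\ge1-\eta$ such that $\mathbb E_\alpha\Delta_\tau<\eta$ for every $(x,\tilde x)$-pair with $x,\tilde x\in\mathcal C$ and $\|\alpha-\beta\|\le\delta$.*

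*Proof.* Take $\ell$ from Lemma V.3. By (A1), there is $b\ge1$ such that $\{x:\|P^b(x,\cdot)-\pi\|\le1/\ell\}$ has measure greater than $1-\eta$. By Lusin's theorem, this set contains a compact $\mathcal C$ of measure at least $1-\eta$ on which $x\mapsto p(x,\cdot)\in L^1(\nu)$ is continuous. Put
$$\tau=b+\ell,\qquad L=b+2\ell+m.\tag{3}$$

If no $\delta$ works, there are such pairs with $\|\alpha_r-\beta_r\|\to0$ and $\mathbb E_{\alpha_r}\Delta_\tau\ge\eta$. Pass to a subsequence along which both starting points converge in $\mathcal C$. The corresponding path densities then converge in $L^1$. By Lemma V.1, along a further subsequence $\alpha_r$ and $\beta_r$ have a common weak limit $\gamma$. It is two-way local, its paths are $P$-chains started in $\mathcal C$, and $\mathbb E_\gamma\Delta_\tau\ge\eta$.

By Lemma V.2(ii), $\gamma$ is two-way memoryless on $\{b,\dots,b+2\ell\}$. This contradicts Lemma V.3. ∎

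### B. Proof of Proposition III.2 and Theorem III.1(b)

**Decoding is local.** Let $N\ge2$. By (A2), Bob's decoder remains almost surely correct if the states are replaced by i.i.d. samples from $\nu$. In that experiment, given $K$, the pair $(X^i,Z^i)$ is independent of $Z^{-i}$. By Fubini's theorem, for each key we can fix a value of $Z^{-i}$ in the decoder for node $i$. By equivalence of the two experiments,
$$X_t^i=\mathrm{Dec}_t^i(K,Z^i_{1:t})\quad\text{almost surely.}$$
For $N=1$, we have $X_t=\mathrm{Dec}_t(K,Z_t)$ by definition. We use these decoders, with $\tilde K$, to define $\tilde X$. The law of $(K,\tilde K,Z)$ is symmetric in the two keys. In particular, $\tilde X_t$ has law $\pi$.

**Most windows are almost two-way local.** Fix $L$ and $1\le s\le T-L$, and condition on $\mathcal F_s=(K,\tilde K,Z_{1:s})$. Draw the next $L$ transmissions and decode them with both keys. Call the resulting law of the two paths:

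- $\gamma_s$, if the transmissions are drawn from their law given $\mathcal F_s$;
- $\alpha_s$, if they are drawn from their law given $(K,Z_{1:s})$;
- $\beta_s$, if they are drawn from their law given $(\tilde K,Z_{1:s})$.

Then $(\alpha_s,\beta_s)$ is almost surely an $(X_s,\tilde X_s)$-pair. Indeed, $(K,Z_{1:s})$ determines $X_{1:s}$. Given these variables, the future states form the $P$-chain from $X_s$ and are independent of the private randomness. The $W^i$ remain independent, because once $(K,X_{1:s})$ is fixed, $Z^i_{1:s}$ is a function of $W^i$ alone. Each decoded $\tilde X^i$ is a causal function of $X^i$ and $W^i$, so $\alpha_s$ is local. For $N=1$, $\tilde X_t$ is a function of $(X_t,W_t)$, so $\alpha_s$ is memoryless. The claim for $\beta_s$ follows by symmetry.

By data processing and the chain rule,
$$\sum_s\mathbb E\,\mathrm{KL}(\gamma_s\|\alpha_s)\le\sum_sI(\tilde K;Z_{s+1:s+L}\mid K,Z_{1:s})\le L\,I(\tilde K;Z\mid K)\le Lk.\tag{4}$$
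The same bound holds with $\beta_s$ in place of $\alpha_s$.

**Conclusion.** Coordinates and truncations of invariant functions are invariant. Since $X_t$ and $\tilde X_t$ both have law $\pi$, it suffices to treat $0\le\varphi\le1$. If $k=0$ then $\tilde X=X$, so assume $1\le k\le\lambda T$. With the constants of Lemma V.4,
$$\mathbb E[\Delta_{s+\tau}\mid\mathcal F_s]\le\eta+\mathbf 1_{X_s\notin\mathcal C}+\mathbf 1_{\tilde X_s\notin\mathcal C}+\frac{\|\alpha_s-\beta_s\|}{\delta}+\|\gamma_s-\alpha_s\|.$$
At most $L$ times are not of the form $s+\tau$. By (4) and the inequalities of Pinsker and Cauchy–Schwarz,
$$\frac1T\sum_t\mathbb E\Delta_t\le3\eta+(1+2/\delta)\sqrt{L\lambda}+L\lambda.$$
This is at most $4\eta$ for small $\lambda$. Since $\Delta_t^2\le\Delta_t$ and $\eta$ is arbitrary, Proposition III.2 follows.

Eve's optimal estimate is at least as good as the randomized estimate $h(\tilde X_t)$. Therefore
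$$\sqrt{D_E}\le\sqrt{D^*}+\Big(\frac1T\sum_t\mathbb E\|h(X_t)-h(\tilde X_t)\|^2\Big)^{1/2},$$
and the proposition with $\varphi=h$ gives (b). ∎

### C. Proof of Theorem III.1(a) and (c)

**Part (a).** Give $L^2(\pi;\mathbb R^n)^T$ the squared norm $\frac1T\sum_t\|F_t\|^2$. Symmetries act unitarily on it by $(F\circ g)_t=F_t\circ g_t$. The vector $e=(\mathrm{id}-h,\dots,\mathrm{id}-h)$ has $\|e\|^2=D^*$. It is orthogonal to all fixed vectors, and so is the closed convex hull of its orbit. The unique element of least norm in this hull is fixed, so it is zero.

Hence, for any $\varepsilon>0$, there is a finitely supported random symmetry $g$ with $\|\mathbb E(e\circ g)\|^2\le\varepsilon$. Take $M=2^k$ independent copies $g^{(u)}$, and let $\bar e=\frac1M\sum_ue\circ g^{(u)}$. Then $\mathbb E\|\bar e\|^2\le\varepsilon+D^*/M$. Fix a realization that meets this bound, and send
$$Z_t=\big(g_t^{(K)}\big)^{-1}(X_t).$$
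Each node can compute its own component. The law of $Z$ is the same for every key, so $\mathbb E[X_t\mid Z]=h(Z_t)+\bar e_t(Z_t)$. It follows that $D_E=D^*-\|\bar e\|^2\ge(1-1/M)D^*-\varepsilon$.

**Part (c).** Choose maps $\psi_i$ that carry the uniform law on $[0,1)$ to $\pi^i$. Using fresh randomness, node $i$ draws $U_t^i$ from the uniform law conditioned on $\psi_i(U_t^i)=X_t^i$. The array $U$ then has density
$$\rho=\frac{d\pi}{d\nu}(x_1)\prod_{t<T}p(x_t,x_{t+1}),\qquad x_t^i=\psi_i(u_t^i).$$
Send $Z=U+v^{(K)}\bmod1$, where the $M=2^k$ public arrays $v^{(l)}$ are chosen independently and uniformly.

Let $|F|\le1$ and $\mathbb EF(X_0)=0$. Write $F_t$ for $F(x_t)$, viewed as a function of $u$. Then
$$\mathbb E\big|\mathbb E[F(X_t)\mid Z]\big|=\int\Big|\frac1M\sum_l(F_t\rho)(z-v^{(l)})\Big|\,dz.$$
For each $z$, the summands are i.i.d. with mean zero. Split each one according to whether $\rho\le B$, and center both parts. Bound the first part in $L^2$ and the second in $L^1$. The expectation of the integral over the arrays is then at most
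$$\sqrt{B/M}+2\Pr(\rho(U)>B).$$
By the ergodic theorem, $T^{-1}\log_2\rho(U)\to J$. With $B=2^{T(J+\lambda)/2}$, the bound tends to zero uniformly in $t$.

Finally, approximate the coordinates of $x-\mu$ in $L^2(\pi)$ by bounded centered functions. This shows that the expectation of $D_{\max}-D_E$ over the arrays tends to zero. ∎

### D. Proof of Theorem III.3

**Upper bound.** Delete all letters of probability zero, and put $\eta=\frac12\min_x\pi(x)$. Let $\varphi$ be an integer-valued function with the same level sets as $h$, and take $\ell$ from Lemma V.3. Choose $b\ge1$ with $\|P^b(x,\cdot)-\pi\|\le\min(\eta,1/\ell)$ for all $x$, and define $\tau$ and $L$ by (3). Let
$$E=\{h(X_\tau)\ne h(\tilde X_\tau)\},\qquad\mathrm{Hel}^2(\alpha,\beta)=\sum\big(\sqrt\alpha-\sqrt\beta\big)^2.$$
We claim that, for some constant $C_0$, all $(x,\tilde x)$-pairs satisfy
$$\alpha(E)\le C_0\,\mathrm{Hel}^2(\alpha,\beta).\tag{5}$$

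Otherwise there are pairs with $\alpha_r(E)>r\,\mathrm{Hel}^2(\alpha_r,\beta_r)$. Along a subsequence, the starting points are constant and both laws converge to one two-way local law $\gamma$. By Lemma V.2(ii), under $\gamma$ we have $\tilde X_t^i=g_t^i(X_t^i)$ for $t\le L-m$. Lemma V.3 gives $\gamma(E)<\eta$. Every state has probability at least $\eta$ at time $\tau$, so $h\circ g_\tau=h$.

Say that node $i$ *deviates* at time $t$ if $\tilde X_t^i\ne g_t^i(X_t^i)$. On $E$, some node deviates at time $\tau$. Let $E_j$ be the event that node $j$ deviates at time $\tau$ and no other node deviates at any time up to $\tau$.

Consider a history $\mathcal H$ up to time $\tau$ that lies in $E_j$ and has $\alpha_r(\mathcal H)>0$. Let $\mathcal H^\circ$ be the history with the same $X_{\le\tau}$ and no deviations. By Lemma V.2(i), under $\alpha_r$ the law of $\tilde V$ given $\mathcal H$ equals its law given $\mathcal H^\circ$. Since $\gamma(\mathcal H^\circ)>0$, the latter converges to $Q_j(g_\tau(X_\tau))$. Under $\beta_r$, if $\beta_r(\mathcal H)>0$, the law of $\tilde V$ given $\mathcal H$ is $Q_j(\tilde X_\tau)$.

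The states $g_\tau(X_\tau)$ and $\tilde X_\tau$ differ exactly at node $j$. By (A3) and finiteness, there is $\omega\in(0,1]$ such that $\|\alpha_r(\cdot\mid\mathcal H)-\beta_r(\cdot\mid\mathcal H)\|\ge\omega$ for all such histories and all large $r$. The Hellinger affinity $\zeta$ of these conditional laws thus satisfies $1-\zeta^2\ge\omega^2$. The contribution of $\mathcal H$ to $\mathrm{Hel}^2(\alpha_r,\beta_r)$ is
$$\alpha_r(\mathcal H)+\beta_r(\mathcal H)-2\zeta\sqrt{\alpha_r(\mathcal H)\beta_r(\mathcal H)}\ge(1-\zeta^2)\alpha_r(\mathcal H)\ge\omega^2\alpha_r(\mathcal H).$$
The final bound also holds if $\beta_r(\mathcal H)=0$. Summing over histories gives $\alpha_r(E_j)\le\omega^{-2}\mathrm{Hel}^2(\alpha_r,\beta_r)$.

If $N=1$, then $E\subseteq E_1$. If $N\ge2$, then $\alpha_r=\rho a_r$ with a fixed $\rho$ lying between two positive constants. Under $a_r$ the nodes are independent, and the probability of any deviation up to time $\tau$ tends to zero. So the $\alpha_r$-probability that node $j$ deviates at time $\tau$ is $O(\alpha_r(E_j))$. In both cases $\alpha_r(E)=O(\mathrm{Hel}^2(\alpha_r,\beta_r))$, a contradiction. This proves (5).

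Now combine (4) and (5) with the standard inequalities $\mathrm{Hel}^2\le\mathrm{KL}$ and
$$\gamma_s(E)\le2\alpha_s(E)+2\,\mathrm{Hel}^2(\gamma_s,\alpha_s),\qquad\mathrm{Hel}^2(\alpha_s,\beta_s)\le2\,\mathrm{Hel}^2(\gamma_s,\alpha_s)+2\,\mathrm{Hel}^2(\gamma_s,\beta_s).$$
This yields
$$\sum_t\Pr\big(h(X_t)\ne h(\tilde X_t)\big)\le L+(8C_0+2)Lk.$$
The estimate $h(\tilde X_t)$ has mean square error at most $D^*+\operatorname{diam}(\mathcal X)^2\Pr(h(X_t)\ne h(\tilde X_t))$. The upper bound follows for $k\ge1$, and it is trivial for $k=0$.

**Lower bound.** Let $q=\sum_i\lceil\log_2|\mathcal X^i|\rceil$ and $T_1=\lfloor k/(2q)\rfloor$. Send the first $T_1$ states under a one-time pad. Send the rest with the scheme of part (a), using $\lfloor k/2\rfloor$ other key bits.

For $t\le T_1$, Eve does no better than if she knew $X_{T_1+1}$. A finite chain satisfying (A1) mixes geometrically, so her total error at these times is at least $T_1D_{\max}-O(1)$. Hence
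$$T\,D_{\rm opt}(T,k)\ge T_1D_{\max}+(T-T_1)\big(1-2^{-\lfloor k/2\rfloor}\big)D^*-O(1).$$
For $k\ge3\log_2T$, the right side is $TD^*+T_1(D_{\max}-D^*)-O(1)$. ∎

### E. Proof of Theorem III.4

Let $g$ be a symmetry. For almost every $x$, the map $g_{t+1}$ carries $\mathcal N(f(x),\Sigma)$ to $\mathcal N(f(g_t(x)),\Sigma)$. Choose such points $x_0,\dots,x_n$ whose images under $f$ are affinely independent.

Since $g_{t+1}$ is one-to-one outside a null set, it preserves the likelihood ratios between these $n+1$ Gaussian laws. The logarithms of these ratios are affine, so almost everywhere
$$\tilde Fg_{t+1}(y)=Fy+c,$$
where $F$ is the invertible matrix with rows $(f(x_i)-f(x_0))'\Sigma^{-1}$. The values of the right side span $\mathbb R^n$, so $\tilde F$ is invertible too, and $g_{t+1}$ is affine.

This map preserves $\pi$, so it fixes $\mu$. It acts node by node, so its linear part is block diagonal. Comparing the covariances and the means of the Gaussian laws gives the other two identities.

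The matrices $O_t$ of all symmetries form a group $G$ of $\Sigma^{-1}$-isometries, and $\Pi$ is the Haar average over its closure. Thus $\Pi O=\Pi$ for $O\in G$, and $\mu+\Pi(x-\mu)$ is an invariant function. This function is a limit of convex combinations of maps $g_t$, each of which has projection $h$ onto the invariant functions. Hence it equals $h$, and the formula for $D^*$ follows. ∎

### F. Proof of Theorem III.5

Here $\nu=\pi$. Write $\Theta_t=\theta(X_t)$. Part (c) did not use (A3).

**Converse.** Assumption (A3) entered only through Lemma V.2(ii). In Lemma V.4 that step is now unnecessary, because for $N=1$ the limit is already two-way memoryless.

In Lemma V.3, we have a two-way memoryless coupling of stationary chains. Equation (2), together with Lemma V.2(i) for the exchanged law, shows that $p(\tilde X_t,\cdot)$ is a function of $p(X_t,\cdot)$. Memorylessness is preserved by time reversal, and the reversed chain has transition density $p(\cdot,x)$ from $x$. So $p(\cdot,\tilde X_t)$ is a function of $p(\cdot,X_t)$.

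Hence $\tilde\Theta_t=g_t(\Theta_t)$, and by exchanging the roles, $g_t$ is one-to-one outside a null set. So $g$ is a symmetry of $\Theta$, and again $\Delta_0=0$. The rest of the proof is unchanged.

**Achievability.** Under $\pi\otimes\pi$, the function $p$ is unchanged by conditional expectation given $(\theta(x),y)$, and also given $(x,\theta(y))$. Applying one after the other shows that $p$ is almost everywhere a function of $(\theta(x),\theta(y))$. Given $\Theta$, the $X_t$ are therefore independent with laws $\pi(\cdot\mid\Theta_t)$.

So we may write $X_t=\psi(\Theta_t,U_t)$, where the $U_t$ are i.i.d. uniform and independent of $\Theta$, and the encoder can sample $U_t$ from $X_t$ alone. For any symmetry $g$ of $\Theta$ and any shifts $v_t$, the maps
$$(\vartheta,u)\mapsto(g_t(\vartheta),\,u+v_t\bmod1)$$
preserve the law of $(\Theta,U)$. The functions invariant under all of them are exactly the invariant functions of $\Theta_t$. The proof of part (a) now applies to this group, with $\psi$ in place of the identity. ∎
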